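# Offline Reinforcement Learning: Role of Memory in Trajectory Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline policy evaluation with a realizable value class that need not be Bellman complete. Jia, Rakhlin, Sekhari and Wei (2024) showed that learning from independent transitions is governed by the concentrability of an aggregated model, and that trajectories do not restore tractability in the worst case. They asked what trajectories are worth on a given instance. We answer this for every transition model, behavior policy, state aggregation and linear value class.

1) At every sample size, a linear-quadratic control problem determines the minimax error, within a factor of 22, over the problems that the model generates. Aggregated concentrability corresponds to letting the aggregated occupancy evolve freely. Trajectories let the learner *steer* it, at a price set by how far the aggregated process is from being Markov.

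2) Evaluation with unknown dynamics and an unknown behavior policy reduces to next-step prediction. In low-rank MDPs this attains the optimal error up to a polynomial factor, with no class of transition features or decoders.

3) The gain over transitions can be exponential. However, a polynomial dependence on the rank is unavoidable, and if learning parity with noise is hard, no polynomial-time algorithm achieves the gain, even at rank four.

## 1 Introduction

Offline policy evaluation (OPE) asks for the value of one policy from data collected by another. In large state spaces, a basic assumption is *realizability*: a known class contains the value function of the evaluation policy. The statistical question is then which notion of data coverage determines the number of samples needed.

The standard concentrability coefficient does not (Foster et al., 2022). For independent transitions, Jia et al. (2024) identified a replacement. Merge the states that the value class cannot distinguish, average their transitions under the data, and measure concentrability in the resulting model. This *aggregated concentrability coefficient* appears in both their lower and upper bounds, and it can be exponentially larger than the standard one.

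Many datasets, however, consist of whole trajectories, and for these only partial results are available. Jia et al. (2024) proved that the worst case remains intractable. Positive results need trajectory-level overlap, realizability for many policies (Tkachuk et al., 2025; Zhao and Qin, 2026), or coefficients that already suffice for transitions (Amortila et al., 2026; Li and Jiang, 2026). We know of no coefficient that has been shown to be both necessary and sufficient. We therefore take up the question with which Jia et al. (2024) close:

> *On a given instance, how much does trajectory data help, and can a learner who does not know the instance obtain that benefit?*

The answer is the value of a control problem. Let $\bar T_h$ be the aggregated dynamics of the evaluation policy, $\Sigma_h$ the feature covariance of the data, and $j$ the initial feature vector. Let $G_h$ be the second moment of the part of the next feature that the past predicts but $\bar T_h$ misses. Up to a truncation, the sample complexity is proportional to

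$$
\min_u\ \sum_h \nu_h^\top\Sigma_h^{-1}\nu_h+u_h^\top G_h^{-1}u_h
\qquad\text{subject to}\qquad \nu_1=j,\quad \nu_{h+1}=\bar T_h\nu_h+u_h .
$$

We call this the *steered concentrability coefficient*. Setting $u=0$ gives a second-moment form of aggregated concentrability. Although there are exponentially many histories, their whole effect is carried by one matrix per layer (Theorem 3.1).

We then show that the coefficient can be attained without knowing the model. Given any predictor of the next feature, a convex program returns an estimate and a confidence interval. The interval is valid however poor the predictor is, and its width is near-optimal when the predictor is accurate (Theorem 5.1). In low-rank MDPs an accurate predictor can always be learned. One consequence is that realizability and *standard* concentrability suffice in Block MDPs whose latent state can be guessed from the aggregated past with probability above one half. The learner need not know how to make the guess.

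Finally, we show that this adaptation has a statistical and a computational price (Theorem 4.1). On some instances, trajectories remove the statistical barrier and leave a cryptographic one.

## 2 Preliminaries

### 2.1 Markov Decision Process

A **Markov Transition Model** $M=(\mathcal X,\mathcal A,T,H,\rho)$ has a finite layered state space $\mathcal X_1\cup\dots\cup\mathcal X_H$ with $H\ge2$, a set of $A$ actions, a kernel $T$ and an initial distribution $\rho$. We allow $T(\cdot\mid x,a)$ to have mass less than one. The missing mass ends the episode, and every episode ends by step $H$.

The model has **rank** at most $D$ if each layer's matrix $T(x'\mid x,a)$, with rows $(x,a)$ and columns $x'$, has rank at most $D$. A Block MDP with $D$ latent states per layer is an example.

An **MDP** adds rewards $r_h\in[-B,B]$, where $B\ge1$, drawn jointly with the next state given $(x_h,a_h)$. We write $d^\pi_h$ for state-action occupancies and $Q_h^\pi$ for action values. The goal is to estimate the expected total reward $J$ of an evaluation policy $\pi_e$.

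### 2.2 Offline RL Preliminaries

Data come from a Markov behavior policy $\pi_b$, with $\mu_h=d_h^{\pi_b}$. The learner receives $n$ independent samples in one of two formats.

- **Trajectory data:** a sample is one complete episode.
- **Admissible data:** a sample has one tuple $(x_h,a_h,r_h,x_{h+1})$ per layer, each from an independent episode.

Unless marked otherwise, $\mathbb E$ is over an episode of $\pi_b$. All step-$h$ quantities are zero if the episode ended before step $h$. The standard concentrability coefficient is $\mathsf C=\max_{h,x,a}d_h^{\pi_e}(x,a)/\mu_h(x,a)$.

**Function approximation.** An aggregation scheme $\Phi$ partitions each layer into at most $K$ cells, and $\phi_h$ denotes the cell of $x_h$. The features $\psi(x,a)\in\mathbb R^k$ satisfy $\|\psi\|_1\le1$. Both $\psi(\cdot,a)$ and $\pi_e(a\mid\cdot)$ are constant on cells.

**Assumption 2.1 (Realizability).** $Q_h^{\pi_e}=\langle\psi,\theta_h^\star\rangle$ for some $\theta^\star_h\in[-1,1]^k$.

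With *indicator features*, which have one coordinate per cell-action pair, this says that $Q^{\pi_e}$ is bounded by one and constant on cells. General linear classes fit after rescaling, with $\Phi$ any partition on which the features and $\pi_e$ are constant. Nonlinear classes are treated in Corollary 2.

Write $\psi(x,\pi_e)=\sum_a\pi_e(a\mid x)\psi(x,a)$, and set

$$
\psi_h=\psi(x_h,a_h),\qquad y_h=\psi(x_{h+1},\pi_e),\qquad j=\mathbb E_{x\sim\rho}\,\psi(x,\pi_e).
$$

Here $y_h=0$ if the episode ends at step $h$. The learner knows $\Phi,\psi,\pi_e$ and $j$.

## 3 Memory in Offline RL

Let the *record* $\tau_h$ be $(\phi_1,a_1,\dots,\phi_h,a_h)$ for trajectory data and $(\phi_h,a_h)$ for admissible data. Suppose the learner weights the reward at step $h$ by $w_h(\tau_h)$. By realizability, $\sum_h\mathbb E[w_hr_h]=J$ whenever the weighted features balance:

$$
\mathbb E[w_1\psi_1]=j,\qquad \mathbb E[w_{h+1}\psi_{h+1}]=\mathbb E[w_hy_h].
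$$

With indicator features and admissible data, these equations leave no freedom. The weighted flow must follow the aggregated model, even into cells that the data rarely visit. A weight that sees the past can do better. Among the episodes in one cell, it can favor those headed for well-covered cells. We now measure what this costs.

### 3.1 Steered Concentrability Coefficient

With $\dagger$ denoting the pseudoinverse, define

$$
g_h=\mathbb E[y_h\mid\tau_h],\qquad \Sigma_h=\mathbb E[\psi_h\psi_h^\top],\qquad \bar T_h=\mathbb E[y_h\psi_h^\top]\Sigma_h^\dagger .
$$

The **memory matrix** is

$$
G_h=\mathbb E[\xi_h\xi_h^\top],\qquad\text{where }\ \xi_h=g_h-\bar T_h\psi_h .
$$

For indicator features, $\bar T_h$ is the aggregated transition matrix of $\pi_e$. In that case $G_h=0$ for admissible data. For trajectory data, all $G_h$ vanish exactly when the logged cells form a controlled Markov chain.

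**Definition 3.1 (Steered Concentrability Coefficient).** A *plan* is a sequence of vectors $\nu_h\in\operatorname{range}\Sigma_h$ and $u_h\in\operatorname{range}G_h$. Its *leaks* are $e_1=j-\nu_1$ and $e_{h+1}=\bar T_h\nu_h+u_h-\nu_{h+1}$ for $h<H$. Define

$$
\mathsf C^{\rm st}_\varepsilon=\min\Big\{\sum_{h=1}^H \nu_h^\top\Sigma_h^\dagger\nu_h+u_h^\top G_h^\dagger u_h\ :\ \sum_{h=1}^H\|e_h\|_1\le\varepsilon\Big\},
$$

with value $\infty$ if no plan is feasible. The associated *modulus* is

$$
\omega(t)=\min_{\varepsilon\ge0}\big\{\varepsilon+t\sqrt{\mathsf C^{\rm st}_\varepsilon}\big\},\qquad t>0 .
$$

The leaks let a plan discard flow that is too small to matter. The modulus is nondecreasing, and $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$.

Let $\mathsf C^{\rm free}_\varepsilon\ge\mathsf C^{\rm st}_\varepsilon$ be the same minimum with $u=0$. Let $\bar d_1=j$ and $\bar d_{h+1}=\bar T_h\bar d_h$ be the unsteered flow. Without leaks, the coefficient has a closed form.

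**Proposition 1.** *If every $\Sigma_h$ is invertible, then $\mathsf C^{\rm st}_0=j^\top S_1j$, where*

$$
S_H=\Sigma_H^{-1},\qquad S_h=\Sigma_h^{-1}+\bar T_h^\top\big(S_{h+1}^{-1}+G_h\big)^{-1}\bar T_h .
$$

*Let $S^0_h$ solve this recursion with $G=0$. Then $\mathsf C^{\rm st}_0=\mathsf C^{\rm free}_0$ if and only if $G_hS^0_{h+1}\bar d_{h+1}=0$ for all $h<H$.*

When $G_h$ is invertible, $(S_{h+1}^{-1}+G_h)^{-1}\preceq G_h^{-1}$. Memory at one layer thus caps the cost of all later layers.

### 3.2 The Minimax Error in Terms of Steered Concentrability

Following Jia et al. (2024), we associate a family of OPE problems with any given $(M,\Phi,\psi,\pi_e,\pi_b)$. The family $\mathfrak G$ consists of all problems that satisfy Assumption 2.1 and arise as follows.

1. Each state is replaced by $N$ copies, which inherit its cell, features and action probabilities. Whenever a state is entered, a copy is chosen uniformly. The copies in a cell are named by an arbitrary bijection with a fixed label set, and the learner sees the labels.
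2. After each action, with probability $1/H$, the episode stops and pays a reward in $[-B,B]$. Its law is an arbitrary function of the underlying state and action. Otherwise the reward is zero and the episode continues according to $T$.

**Theorem 3.1.** *Fix any $(M,\Phi,\psi,\pi_e,\pi_b)$, either data format, $n\ge1$, $B\ge H$ and $N\ge100Hn^2$. Every problem in $\mathfrak G$ has the same rank and standard concentrability as $M$, and modulus at most $\omega$. Furthermore,*

$$
\frac1{22}\,\omega\Big(\frac{B}{\sqrt{Hn}}\Big)\ \le\ \inf_{\widehat J}\ \sup_{\mathfrak G}\ \mathbb E\,|\widehat J-J|\ \le\ \omega\Big(\frac{B}{\sqrt{Hn}}\Big).
$$

*In particular, expected error $\varepsilon$ requires $n\ge B^2\mathsf C^{\rm st}_{22\varepsilon}/(484H\varepsilon^2)$, and is achieved when $n\ge4B^2\mathsf C^{\rm st}_{\varepsilon/2}/(H\varepsilon^2)$.*

The proof is in Appendix C. The dual of the control problem searches for a large value function whose Bellman error cannot be predicted from the record. The lower bound pays out this Bellman error, with an unknown sign, when the episode stops. The condition $B\ge H$ is a choice of scale, since all rewards and values can be divided by $B$.

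### 3.3 When Is Steered Concentrability Small?

We first compare with the coefficient of Jia et al. (2024). For indicator features, their $\bar{\mathsf C}_\varepsilon$ is the largest ratio $\bar d_h(I)/\mu_h(I)$ over layers $h$ and sets $I$ of cell-action pairs with $\bar d_h(I)\ge\varepsilon$.

**Proposition 2.** *For indicator features and $\varepsilon\in(0,1]$,*

$$
\mathsf C^{\rm free}_{\varepsilon/2}\ge\frac\varepsilon4\,\bar{\mathsf C}_\varepsilon\qquad\text{and}\qquad \mathsf C^{\rm free}_{2H\varepsilon}\le H\,\bar{\mathsf C}_\varepsilon .
$$

So for admissible data, Theorem 3.1 is a constant-factor version of their characterization. For trajectories the coefficient can be far smaller. Let $g_h^\star=\mathbb E[y_h\mid x_h,a_h]$, and define $G_h^\star$ like $G_h$ with $g_h^\star$ in place of $g_h$. The matrix $G_h^\star\succeq G_h$ measures the failure of Bellman completeness.

**Proposition 3.** *The following hold for trajectory data.*

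*(a) If $\pi_b$ is constant on cells and has full support, then $\mathsf C^{\rm st}_0\le\sum_h\mathbb E\prod_{i\le h}\big(\pi_e(a_i\mid x_i)/\pi_b(a_i\mid x_i)\big)^2$.*

*(b) If $G_h\succeq\kappa G_h^\star$ for all $h$ and some $\kappa\in(0,1]$, then $\mathsf C^{\rm st}_0\le H\mathsf C/\kappa$.*

*(c) Suppose $T(\cdot\mid x,a)$ depends on $x$ only through a latent state $z(x)$. Suppose also that, for some $\gamma>0$, there are maps $\hat z_h$ with*

$$
\Pr\big(\hat z_h(\tau_h)=z(x_h)\ \big|\ z(x_h),\phi_h,a_h\big)\ge\tfrac12+\gamma .
$$

*Then $\mathsf C^{\rm st}_0\le H\mathsf C^2/(4\gamma^2)$.*

Part (a) shows that the coefficient never exceeds the cost of importance sampling. Part (b) relaxes completeness: its failure may be large, provided the past predicts a fixed fraction of it. The proofs of all three propositions are in Appendix B.

## 4 Lower Bounds for Unknown Dynamics

The estimator in Theorem 3.1 knows $M$ and $\pi_b$. The next example shows both how much memory can help and what it costs to discover it.

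**Example 1.** Fix $F:\{0,1\}^m\to\{0,1\}$ and a sign $\sigma$. The actions are $0$ and $1$. The behavior policy is uniform, and $\pi_e$ always plays $0$. The $H=3m+2$ layers form four phases.

- **Phase I** ($m+1$ layers). Independent fair bits $b_0,\dots,b_m$ appear, one per layer, and the cell is the current bit. The state retains enough information to compute $c=b_0\oplus F(b_1,\dots,b_m)$.
- **Phase II** ($m$ layers). The state is $(c,v)$, starting with $v=0$. Action $0$ leaves it unchanged. Action $1$ sets $v$ to $c$ plus fresh Bernoulli$(1/4)$ noise, modulo two.
- **Phase III** (one layer). The state is $v$. If $v=0$, the episode ends with a $\pm1$ reward of mean $\sigma/4$. If $v=1$, then with probability $1/2$ it ends with a $\pm1$ reward of mean $-\sigma/2$, and otherwise it continues.
- **Phase IV** ($m$ layers, one state each). Action $1$ ends the episode and action $0$ advances. In the last layer, action $0$ pays $\sigma$.

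All other rewards are zero. After Phase I each layer is a single cell. We use indicator features, and replace every state by $2^{4m}$ arbitrarily labeled copies as in Section 3.2.

The *learning parity with noise* (LPN) assumption concerns a uniform secret $s\in\mathbb F_2^m$ and pairs $(b,\langle s,b\rangle\oplus\text{Bernoulli}(1/4))$ with $b$ uniform. It states that no polynomial-time algorithm distinguishes such pairs from uniform pairs with constant advantage (Blum et al., 1993).

Say that a learner *succeeds* on a class if its error is below $1/4$ with probability at least $2/3$ on each member.

**Theorem 4.1.** *Every instance of Example 1 is realizable, with $K=A=2$ and $\mathsf C\le8$. For trajectory data it has $\mathsf C^{\rm st}_0\le128H$. Its rank is at most $4$ when $F$ is linear over $\mathbb F_2$, and at most $D=2^{m+1}$ in general. Furthermore:*

*(a) Succeeding from admissible data requires $2^{\Omega(H)}$ samples, even if $F$ is known.*

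*(b) Succeeding for all $F$ requires $\Omega(\sqrt D)$ trajectories.*

*(c) Under the LPN assumption, no $\mathrm{poly}(H)$-time algorithm succeeds for all linear $F$ from trajectories.*

The proof is in Appendix D. By Corollary 1 below, $\mathrm{poly}(H)$ trajectories do suffice for linear $F$.

## 5 Upper Bound for Unknown Dynamics

Our estimator takes as input predictors $\hat g_h(\tau_h)$ of $y_h$, with values in the unit $\ell_1$ ball. They may come from any sequence model trained on separate, reward-free data. Their error is measured under the behavior policy:

$$
\varepsilon_{\rm pred}=\sum_h\mathbb E\|\hat g_h-g_h\|_1^2 .
$$

Let $\widehat{\mathbb E}$ denote the average over the $n$ samples.

**Algorithm 1 (Steered weighting, with parameter $t>0$).**

1. Let $Z_h\subseteq\mathbb R^n$ be the span of the $2k$ coordinates of $(\psi_h,\hat g_h(\tau_h))$, evaluated on the samples.
2. Choose $w_h\in Z_h$, for $h\le H$, to minimize
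$$
\big\|j-\widehat{\mathbb E}[w_1\psi_1]\big\|_1+\sum_{h<H}\big\|\widehat{\mathbb E}[w_hy_h]-\widehat{\mathbb E}[w_{h+1}\psi_{h+1}]\big\|_1+t\Big(\sum_h\widehat{\mathbb E}[w_h^2]\Big)^{1/2}.
$$
3. Return $\widehat J=\sum_h\widehat{\mathbb E}[w_hr_h]$ and the optimal value $\widehat W$.

Step 2 is a convex program in at most $2kH$ variables.

**Theorem 5.1.** *Consider any MDP and either data format. Suppose Assumption 2.1 holds up to uniform error $\eta\ge0$. For a sufficiently large absolute constant $c$, set*

$$
s=c\sqrt{\frac{k\log(2nH/\delta)}n},\qquad t=2\sqrt H\,(Bs+\eta).
$$

*Then, with probability at least $1-\delta$,*

$$
|\widehat J-J|\le\widehat W+\eta\qquad\text{and}\qquad\widehat W\le4\,\omega\Big(\sqrt{t^2+\varepsilon_{\rm pred}}\Big).
$$

The first inequality does not depend on the quality of the predictor. For the second, low rank is enough, because the law of the record is then a product of small matrices. Below, $\widetilde O$ hides logarithms in $n,H,k$ and $1/\delta$.

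**Corollary 1.** *There is an algorithm that, in every MDP of rank at most $D$ satisfying Assumption 2.1, has error at most $4\omega(\sqrt{\Gamma/n})$ with probability $1-\delta$ from $n$ trajectories, where*

$$
\Gamma=\widetilde O\big(B^2Hk+H^2k^2KAD^2\big).
$$

*It knows neither $T$ nor $\pi_b$. In particular, error $\varepsilon$ is achieved once $n\ge64\,\Gamma\,\mathsf C^{\rm st}_{\varepsilon/8}/\varepsilon^2$.*

A single algorithm therefore matches Theorem 3.1 on every low-rank instance, up to a factor polynomial in $H,k,K,A,D$ and logarithms. By Theorem 4.1(b), some power of $D$ is necessary.

General classes are handled by pairwise comparison, as in Xie and Jiang (2021). Let $\mathcal F$ be a finite class of $[-1,1]$-valued functions. Round each $f$ to a grid in $[-1,1]$, obtaining $f_\eta$ with $|f-f_\eta|\le\eta$. Let $\Phi(f,f')$ group states by the values of $f_\eta(x,\cdot)$, $f'_\eta(x,\cdot)$ and $\pi_e(\cdot\mid x)$. Let $K$ bound its number of cells per layer, and let $\omega_{f,f'}$ be its modulus with indicator features.

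**Corollary 2.** *Suppose $f^\star=Q^{\pi_e}\in\mathcal F$, the rank is at most $D$, and $\rho$ is known. From $n$ trajectories one can estimate $J$, with probability $1-\delta$, to error*

$$
2\eta+8\max_{f\in\mathcal F}\ \omega_{f,f^\star}\Big(\sqrt{\Gamma'/n}+2\eta\sqrt H\Big),\qquad \Gamma'=\widetilde O\big(B^2H\log(2|\mathcal F|)+H^2KAD^2\big).
$$

The proofs for this section are in Appendix E.

## 6 Conclusion

Under realizability, the benefit of trajectory data is the ability to steer the aggregated occupancy, and the memory matrices determine its price. When the aggregated process is Markov under the behavior policy, trajectories and transitions have the same coefficient. When the past reveals enough about the hidden state, standard concentrability suffices. We end with three remarks.

**Scope of the Characterization.** As in Jia et al. (2024), the lower bound fixes the transition model, adds a small stopping probability, and takes the worst case over rewards. A particular reward function can make a problem easier, for example by revealing the hidden state. With unknown dynamics, we have not determined the best polynomial factor.

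**Policy Optimization.** Suppose Assumption 2.1 holds for each policy in a finite class of cell-constant policies. By a union bound, maximizing $\widehat J^\pi-\widehat W^\pi$ loses at most $2\widehat W^\pi$ against each comparator $\pi$. Only the comparator's coefficient then matters. A characterization under $Q^\star$-realizability alone is not addressed here.

**Which Memory Can Be Used Efficiently?** The only expensive step is fitting the predictor, and Theorem 4.1(c) shows that this expense cannot always be avoided. Conversely, Theorem 5.1 turns any efficient and accurate sequence learner into an efficient OPE algorithm.

## A Related Works

**Coverage without Completeness.** Xie and Jiang (2021) introduced pairwise aggregation, and Jia et al. (2024) showed that its coverage coefficient is necessary for transitions. Our family $\mathfrak G$ uses their two devices: randomly labeled copies, which go back to Foster et al. (2022), and rare terminal payouts.

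For linear classes, Perdomo et al. (2023) characterize linear estimators. The feature-dynamics coverage of Amortila et al. (2026) is a discounted counterpart of $\mathsf C^{\rm free}_0$. Li and Jiang (2026) obtain data-dependent guarantees from moment-matching weights, and Algorithm 1 has the same balancing form. The steering term and its matching lower bound are what we add to this line.

**Trajectory Data.** Tkachuk et al. (2025) and Zhao and Qin (2026) obtain polynomial bounds when the values of many policies are linear. We assume this for one policy only. In POMDPs, Uehara et al. (2023) use histories as instruments, and Zhang and Jiang (2024) introduce belief coverage. Those are sufficient conditions on latent beliefs, and Proposition 3(c) is in their spirit. Our coefficient involves only the observed cells and is also necessary.

**Statistical Tools.** The instrumental-variable view of temporal differences is due to Bradtke and Barto (1996). Lagged instruments and their asymptotic efficiency are classical (Arellano and Bond, 1991; Chamberlain, 1992), and Chen et al. (2020) study instruments learned on a separate sample. The duality between a modulus and a bias-variance tradeoff follows Donoho (1994). We also use the operator representation of Jaeger (2000), and the encoding of noisy parity in automata of Kearns et al. (1994).

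## B Duality and Proofs of Propositions 1–3

For $\theta=(\theta_1,\dots,\theta_H)$, with $\theta_{H+1}=0$, define

$$
b^\theta_h=\langle\psi_h,\theta_h\rangle-\langle g_h^\star,\theta_{h+1}\rangle,\qquad
m^\theta_h=\langle\psi_h,\theta_h\rangle-\langle g_h,\theta_{h+1}\rangle,\qquad
\mathcal E(\theta)=\sum_h\mathbb E\,(m_h^\theta)^2 .
$$

The Markov property and telescoping give

$$
m_h^\theta=\mathbb E[b_h^\theta\mid\tau_h],\qquad \langle j,\theta_1\rangle=\sum_h\mathbb E^{\pi_e}[b_h^\theta].\tag{1}
$$

**Lemma 1.** *For a vector $\ell$, a linear map $\Lambda$ into a Euclidean space, and $t>0$,*

$$
\max\{\langle\ell,\theta\rangle:\|\theta\|_\infty\le1,\ \|\Lambda\theta\|\le t\}=\min_v\big\{\|\ell-\Lambda^*v\|_1+t\|v\|\big\}.
$$

*Proof.* The left side equals $\max_{\|\theta\|_\infty\le1}\inf_v\{\langle\ell,\theta\rangle-\langle v,\Lambda\theta\rangle+t\|v\|\}$. The objective is affine in $\theta$ and convex in $v$, and the cube is compact, so the two operations can be exchanged. The minimum is attained by coercivity. ∎

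**Lemma 2.** *We have*

$$
\omega(t)=\max\{\langle j,\theta_1\rangle:\|\theta\|_\infty\le1,\ \mathcal E(\theta)\le t^2\}.
$$

*Moreover, if $\langle j,\theta_1\rangle^2\le L\,\mathcal E(\theta)$ for all $\theta$, then $\mathsf C_0^{\rm st}\le L$.*

*Proof.* Since $\psi_h$ is a function of $\tau_h$ and lies in the range of $\Sigma_h$ almost surely, $\mathbb E[\xi_h\psi_h^\top]=0$. Also,

$$
m_h^\theta=\langle\psi_h,\theta_h-\bar T_h^\top\theta_{h+1}\rangle-\langle\xi_h,\theta_{h+1}\rangle .
$$

Hence $\mathcal E(\theta)=\|\Lambda\theta\|^2$, where

$$
\Lambda\theta=\big(\Sigma_h^{1/2}(\theta_h-\bar T_h^\top\theta_{h+1}),\ -G_h^{1/2}\theta_{h+1}\big)_{h\le H}.
$$

A vector $v=(\alpha_h,\beta_h)_h$ defines the plan $\nu_h=\Sigma_h^{1/2}\alpha_h$, $u_h=G_h^{1/2}\beta_h$. Every plan arises this way, and its cost is the least $\|v\|^2$ that produces it. Furthermore,

$$
\langle v,\Lambda\theta\rangle=\sum_h\big(\langle\nu_h,\theta_h\rangle-\langle\bar T_h\nu_h+u_h,\theta_{h+1}\rangle\big)=\langle j,\theta_1\rangle-\sum_h\langle e_h,\theta_h\rangle.\tag{2}
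$$

So for $\ell=(j,0,\dots,0)$, the vector $\ell-\Lambda^*v$ lists the leaks. Lemma 1 gives the first claim.

Under the second hypothesis, $\Lambda\theta\mapsto\langle j,\theta_1\rangle$ is a well-defined functional of norm at most $\sqrt L$. The vector $v$ that represents it gives a plan with no leaks and cost at most $L$. ∎

**Proof of Proposition 1.** For $S\succ0$, the Woodbury identity gives

$$
\min_\beta\big\{\|\beta\|^2+(x+G^{1/2}\beta)^\top S(x+G^{1/2}\beta)\big\}=x^\top(S^{-1}+G)^{-1}x .
$$

By backward induction, the cost-to-go from $\nu_h$ is $\nu_h^\top S_h\nu_h$.

Without leaks, the total cost is a convex quadratic in $(\beta_h)_h$. Its gradient in $\beta_h$ at zero is $2G_h^{1/2}S^0_{h+1}\bar d_{h+1}$. Zero is optimal exactly when all these gradients vanish. ∎

**Proof of Proposition 2.** With indicator features, $\Sigma_h$ is diagonal with entries $\mu_h(\phi,a)$, and $\bar T_h$ is nonexpansive in $\ell_1$.

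A plan with $u=0$ and total leak at most $\varepsilon/2$ therefore has $\|\nu_h-\bar d_h\|_1\le\varepsilon/2$. If $\bar d_h(I)\ge\varepsilon$, then $\nu_h(I)\ge\bar d_h(I)/2$. By Cauchy–Schwarz, the cost is at least $\nu_h(I)^2/\mu_h(I)\ge\frac\varepsilon4\bar d_h(I)/\mu_h(I)$.

For the second bound, assume $\bar{\mathsf C}_\varepsilon<\infty$. The coordinates where $\bar d_h>\bar{\mathsf C}_\varepsilon\,\mu_h$ have total $\bar d_h$-mass below $\varepsilon$, by the definition of $\bar{\mathsf C}_\varepsilon$. Obtain $\nu_h$ from $\bar d_h$ by setting them to zero. This plan leaks at most $2H\varepsilon$ and costs at most $H\bar{\mathsf C}_\varepsilon$. ∎

**Proof of Proposition 3.** In each case we verify the last hypothesis of Lemma 2.

(a) The cumulative importance ratio $w_h$ is a function of $\tau_h$. By (1), $\langle j,\theta_1\rangle=\sum_h\mathbb E[w_hm_h^\theta]$. Apply Cauchy–Schwarz.

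(b) The orthogonal decomposition in Lemma 2 also applies to $b_h^\theta$, with $G_h^\star$ in place of $G_h$. Thus $\mathcal E(\theta)\ge\kappa\sum_h\mathbb E(b_h^\theta)^2$. By (1) and concentrability, $\langle j,\theta_1\rangle^2\le H\mathsf C\sum_h\mathbb E(b_h^\theta)^2$.

(c) Here $b_h^\theta$ is a function of $(z(x_h),\phi_h,a_h)$. Let $s_h$ be the sign of that function at $(\hat z_h(\tau_h),\phi_h,a_h)$. Then

$$
2\gamma\,\mathbb E|b_h^\theta|\le\mathbb E[s_hb_h^\theta]=\mathbb E[s_hm_h^\theta]\le\big(\mathbb E(m_h^\theta)^2\big)^{1/2}.
$$

By (1), $|\langle j,\theta_1\rangle|\le\mathsf C\sum_h\mathbb E|b_h^\theta|\le\frac{\mathsf C}{2\gamma}\sqrt{H\mathcal E(\theta)}$. ∎

## C Proof of Theorem 3.1

Write $q=1/H$ and $p=1-q$. Expectations $\mathbb E$ refer to the given model $M$.

### C.1 Properties of the Family

Copying states and multiplying $T$ by $p$ preserve the rank. They multiply both $d_h^{\pi_e}$ and $\mu_h$ by $p^{h-1}/N$, so concentrability is preserved too.

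In the new model, a record $\tau_h$ has $p^{h-1}$ times its original probability, and the conditional mean of $y_h$ is $p\,g_h$. Setting $\tilde\theta_h=p^{h-1}\theta_h$, we have

$$
\langle\psi_h,\theta_h\rangle-p\langle g_h,\theta_{h+1}\rangle=p^{-(h-1)}m_h^{\tilde\theta}.\tag{3}
$$

The value of $\mathcal E(\theta)$ in the new model is therefore $\sum_hp^{-(h-1)}\mathbb E(m_h^{\tilde\theta})^2\ge\mathcal E(\tilde\theta)$. Since $\tilde\theta_1=\theta_1$ and $\|\tilde\theta\|_\infty\le\|\theta\|_\infty$, Lemma 2 shows that the new modulus is at most $\omega$.

### C.2 Upper Bound

Given a plan, set

$$
w_h=\langle\Sigma_h^\dagger\nu_h,\psi_h\rangle+\langle G_h^\dagger u_h,\xi_h\rangle,\qquad \widehat J=\sum_h\widehat{\mathbb E}[w_hr_h].
$$

By orthogonality, $\mathbb E[w_h\psi_h]=\nu_h$ and $\mathbb E[w_hg_h]=\bar T_h\nu_h+u_h$. Also, $\sum_h\mathbb E w_h^2$ is the cost of the plan.

Consider a problem in $\mathfrak G$ with parameter $\theta$. Its mean reward given $\tau_h$ is (3). By (2), the mean of $\widehat J$ is

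$$
\sum_h\mathbb E[w_hm_h^{\tilde\theta}]=J-\sum_h\langle e_h,\tilde\theta_h\rangle .
$$

The bias is thus at most the total leak.

A trajectory has at most one nonzero reward, and admissible tuples are independent across layers. In both formats the variance is therefore at most $qB^2\sum_h\mathbb Ew_h^2/n$. Optimizing over plans gives expected error at most $\omega(B/\sqrt{Hn})$.

### C.3 Lower Bound

The *aggregated data* are the data with each state replaced by its cell.

**Lemma 3.** *Choose the labeling bijections uniformly and independently. The law of the data is within total variation $2Hn^2/N$ of the following law: draw the aggregated data, then give the observed states uniformly random distinct labels from their cells.*

*Proof.* At most $2n$ states are observed per layer, and their copy indices are independent and uniform. Some copy repeats with probability at most $2Hn^2/N$. Condition on the underlying states, actions, rewards and copy indices. If no copy repeats, the labels in each cell are uniform among distinct tuples, whatever the underlying states are. The two laws can be coupled to agree on this event. ∎

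Let $t=B/\sqrt{Hn}$, and let $\theta$ be one sixth of a maximizer in Lemma 2. Then

$$
\langle j,\theta_1\rangle=\omega(t)/6,\qquad \mathcal E(\theta)\le t^2/36,\qquad |b_h^\theta|\le1/3 .
$$

For $\sigma\in\{\pm1\}$, let the payout on stopping at $(x_h,a_h)$ be $B$ times a $\pm1$ variable with mean

$$
\sigma\,p^{H-h}\,b_h^\theta/(qB).
$$

This mean lies in $[-1/3,1/3]$, because $qB\ge1$. The expected reward at $(x_h,a_h)$ is $\sigma p^{H-h}b_h^\theta$, so backward induction gives

$$
Q_h^{\pi_e}=\sigma p^{H-h}\langle\psi,\theta_h\rangle .
$$

Both problems are realizable. Their values are $\pm v$, where $v=p^{H-1}\omega(t)/6\ge\omega(t)/(6e)$.

The two laws of the aggregated data differ only in the signs of the payouts. A payout after record $\tau_h$ occurs with probability $p^{h-1}q\Pr(\tau_h)$. By (1), its sign has mean $\sigma\beta$, where $\beta=p^{H-h}m_h^\theta/(qB)$. For $|\beta|\le1/3$, the divergence between the two sign laws is $\beta\log\frac{1+\beta}{1-\beta}\le3\beta^2$. Summing over records, layers and samples gives, in either format,

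$$
\mathrm{KL}\le\frac{3n\,\mathcal E(\theta)}{qB^2}\le\frac1{12}.
$$

By Pinsker's inequality and Lemma 3, the data laws under random labeling are at total variation distance at most $\sqrt{1/24}+0.04<1/4$. For any estimator, the expected errors under the two signs sum to at least $2v(1-\frac14)$. Some problem in $\mathfrak G$ therefore has expected error at least $\omega(t)/(8e)\ge\omega(t)/22$.

For the sample bounds, $\omega(t)\le22\varepsilon$ implies $t^2\mathsf C^{\rm st}_{22\varepsilon}\le484\varepsilon^2$. In the other direction, $\omega(t)\le\varepsilon/2+t\sqrt{\mathsf C^{\rm st}_{\varepsilon/2}}$. ∎

## D Proof of Theorem 4.1

**Realizability, coverage and rank.** In Phase IV the action values are $\sigma$ and $0$. In Phase III the value is $\sigma/4$ if $v=0$, and $\frac12(-\frac\sigma2)+\frac12\sigma=\frac\sigma4$ if $v=1$. All earlier action values equal $\sigma/4$. So the problem is realizable and $J=\sigma/4$.

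The evaluation policy keeps $v=0$ and never enters Phase IV. Under $\pi_b$, we have $\Pr(v=0\mid c)\ge1/4$ in Phases II and III. Hence $\mathsf C\le8$.

For linear $F$, a Phase I state need only store the current bit and a running parity. For general $F$, it stores all bits so far. This gives the rank bounds.

**The steered coefficient.** Outside Phase III, $g_h^\star$ is a function of the cell and action, so $G_h^\star=0$. In Phase III, $g_h^\star=(v/2)\mathbf e$ for a coordinate vector $\mathbf e$. Thus

$$
G_h^\star=\tfrac14\operatorname{Var}(v)\,\mathbf e\mathbf e^\top,\qquad G_h=\tfrac14\operatorname{Var}\big(\mathbb E[v\mid\tau_h]\big)\,\mathbf e\mathbf e^\top .
$$

The record determines the fair bit $c$, and $\mathbb E[v\mid c]=(1-2^{-m})(\frac14+\frac c2)$. So $\operatorname{Var}(\mathbb E[v\mid\tau_h])\ge1/64$, while $\operatorname{Var}(v)\le1/4$. Proposition 3(b) with $\kappa=1/16$ gives $\mathsf C_0^{\rm st}\le128H$.

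**A null experiment.** Take $\sigma$ and the labeling uniformly at random, and assume $n\le2^m$. By Lemma 3, up to $o(1)$ in total variation, the labels can be simulated from the aggregated data. A successful learner identifies $\sigma$ with probability at least $2/3$.

In the *null experiment*, replace $v$ by an independent fair bit on entering Phase III. The reward paid in that phase is then an unbiased sign, since $\frac12\cdot\frac\sigma4+\frac14\cdot(-\frac\sigma2)=0$. The aggregated data depend on $\sigma$ only if the final reward of Phase IV is observed. No test identifies $\sigma$ from null data with probability above $\frac12+n2^{-m}$.

**(a)** Only the $m+1$ tuples from Phases III and IV are affected by the replacement. Since $c$ is fair, $v$ is fair unless all Phase II actions were $0$. Each affected tuple is therefore within total variation $2^{-m}$ of its null version. Success requires $n=\Omega(2^m/m)$.

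**(b)** Choose $F$ uniformly. Except with probability $(n^2+n)2^{-m}$, the $n$ inputs $(b_1,\dots,b_m)$ are distinct and every episode plays action $1$ in Phase II. Given any such bits and actions, the values of $v$ are independent fair bits, exactly as in the null experiment. Success requires $n=\Omega(2^{m/2})$.

**(c)** Suppose we are given pairs $(b,\beta)$ that are either LPN samples or uniform. Choose $\sigma$ at random. For each pair, draw $b_0$ and all actions uniformly, and set $v=b_0\oplus\beta$ in Phase III. Simulate the rest of the episode and attach random distinct labels. This takes polynomial time, as labels have $O(m)$ bits.

With LPN samples, the result is within $o(1)$ of the data for $F=\langle s,\cdot\rangle$. With uniform pairs, it is the null experiment. A successful polynomial-time learner recovers $\sigma$ with probability at least $2/3-o(1)$ in the first case, and at most $1/2+o(1)$ in the second. This contradicts the LPN assumption. ∎

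## E Proofs of the Upper Bounds

### E.1 Proof of Theorem 5.1

Equip $\mathbb R^n$ with the norm $\|v\|_n^2=\frac1n\sum_iv_i^2$, and let $P_h$ be the orthogonal projection onto $Z_h$. Write $\alpha_h^2=\widehat{\mathbb E}\|\hat g_h-g_h\|_1^2$.

**Concentration.** With probability at least $1-\delta$, the following hold for all $h$ and all $\|\theta\|_\infty\le1$:

$$
\|P_h(r_h-\mathbb E[r_h\mid\tau_h])\|_n\le Bs,\qquad \|P_h\langle y_h-g_h,\theta_{h+1}\rangle\|_n\le s,\tag{4}
$$

$$
\mathbb E(m_h^\theta)^2\le2\|m_h^\theta\|_n^2+s^2,\qquad \alpha_h^2\le2\,\mathbb E\|\hat g_h-g_h\|_1^2+s^2.\tag{5}
$$

For (4), fix $h$ and condition on the $n$ records $\tau_h$, which determine $Z_h$. The two vectors have independent centered entries, bounded by $2B$ and $2$. Apply Hoeffding's inequality on a $\frac12$-net of the unit sphere of $Z_h$, of size at most $5^{2k}$. The second norm is convex in $\theta_{h+1}$, so a union bound over the $2^k$ vertices of the cube suffices.

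For (5), Bernstein's inequality shows that the true and empirical means of a $[0,4]$-valued variable are each at most twice the other, plus $O(\log(2/\delta')/n)$, with probability $1-\delta'$. Apply this to $\|\hat g_h-g_h\|_1^2$, and to $(m_h^\theta)^2$ for $(\theta_h,\theta_{h+1})$ on a grid of spacing $1/n$. The grid has $(2n+1)^{2k}$ points, and rounding to it changes $(m_h^\theta)^2$ by $O(1/n)$. A union bound over $h$ gives (4) and (5) for large enough $c$.

**Validity.** Let $\hat e_1,\dots,\hat e_H$ be the vectors inside the $\ell_1$ norms in Algorithm 1. Put $\zeta_h^\theta=\langle\psi_h,\theta_h\rangle-\langle y_h,\theta_{h+1}\rangle$. For all weights and all $\theta$,

$$
\sum_h\widehat{\mathbb E}[w_h\zeta_h^\theta]=\langle j,\theta_1\rangle-\sum_h\langle\hat e_h,\theta_h\rangle.\tag{6}
$$

The Bellman equation gives $|\mathbb E[r_h-\zeta_h^{\theta^\star}\mid\tau_h]|\le2\eta$. By (4),

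$$
\|P_h(r_h-\zeta_h^{\theta^\star})\|_n\le2\eta+(B+1)s\le t/\sqrt H .
$$

Since $w_h\in Z_h$, identity (6) and Cauchy–Schwarz give

$$
|\widehat J-\langle j,\theta_1^\star\rangle|\le\sum_h\|\hat e_h\|_1+t\Big(\sum_h\|w_h\|_n^2\Big)^{1/2}=\widehat W .
$$

The first claim follows from $|J-\langle j,\theta_1^\star\rangle|\le\eta$.

**Width.** Apply Lemma 1 to the map $\theta\mapsto(P_h\zeta_h^\theta)_h$ into $\bigoplus_hZ_h$. By (6),

$$
\widehat W=\max\Big\{\langle j,\theta_1\rangle:\|\theta\|_\infty\le1,\ \sum_h\|P_h\zeta_h^\theta\|_n^2\le t^2\Big\}.
$$

Let $\theta$ be feasible. The vector $\langle\psi_h,\theta_h\rangle-\langle\hat g_h,\theta_{h+1}\rangle$ lies in $Z_h$ and is within $\alpha_h$ of $m_h^\theta$. Using (4),

$$
\|m_h^\theta\|_n\le\|P_hm_h^\theta\|_n+\alpha_h\le\|P_h\zeta_h^\theta\|_n+s+\alpha_h .
$$

Square, apply (5), and sum over $h$. Since $t^2\ge4Hs^2$,

$$
\mathcal E(\theta)\le6t^2+13Hs^2+12\varepsilon_{\rm pred}\le16(t^2+\varepsilon_{\rm pred}).
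$$

Lemma 2 now gives $\widehat W\le\omega\big(4\sqrt{t^2+\varepsilon_{\rm pred}}\big)\le4\omega\big(\sqrt{t^2+\varepsilon_{\rm pred}}\big)$. ∎

### E.2 Proof of Corollary 1

We use two standard facts.

- A class of sets defined by the sign of one polynomial of degree at most $H$ in $L$ real parameters has VC dimension at most $2L\log_2(12H)$ (Anthony and Bartlett, 1999, Theorem 8.3).
- Suppose responses lie in $[-1,1]$, and the regression function belongs to a $[-1,1]$-valued class of pseudo-dimension $V$. With probability $1-\delta$, every member within $1/n$ of minimizing the empirical squared loss has squared $L_2$ error $O((V\log(2n)+\log(2/\delta))/n)$ (Györfi et al., 2002, Theorems 9.4 and 11.4).

Factor the transitions out of layer $h$ as $T(x'\mid x,a)=\lambda_h(x,a)^\top\beta_{h+1}(x')$, with vectors in $\mathbb R^D$. Put $\beta_1(x)=\rho(x)\mathbf e_1$, and define

$$
W_h(\phi,a)=\sum_{x\in\phi}\pi_b(a\mid x)\,\beta_h(x)\lambda_h(x,a)^\top .
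$$

Fix a coordinate $i$. Summing over the states in each cell shows that both $\Pr(\tau_h)$ and $\Pr(\tau_h)\,g_{h,i}(\tau_h)$ have the form

$$
\mathbf e_1^\top W_1(\phi_1,a_1)\cdots W_{h-1}(\phi_{h-1},a_{h-1})\,v(\phi_h,a_h).\tag{7}
$$

For the first, $v(\phi,a)=\sum_{x\in\phi}\pi_b(a\mid x)\beta_h(x)$. For the second, each summand is also multiplied by $g^\star_{h,i}(x,a)$.

Consider all ratios $U_1/U_0$ of two functions of the form (7), with shared matrices and with $|U_1|\le U_0$ on every record. Give the ratio the value $-1$ where $U_0=0$. This class contains $g_{h,i}$, up to records of probability zero, and it has at most $2HKAD^2$ parameters.

For $\lambda\in[-1,1]$, the ratio exceeds $\lambda$ exactly when $U_1-\lambda U_0>0$. This is a polynomial inequality of degree at most $H$ in the parameters. The pseudo-dimension is therefore $O(HKAD^2\log H)$.

Fit each coordinate by least squares on half of the trajectories. Then move each predicted vector to an $\ell_1$-nearest point of the unit $\ell_1$ ball, which at most doubles its $\ell_1$ error. Using $\|\cdot\|_1^2\le k\|\cdot\|_2^2$ and a union bound over $h$ and $i$,

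$$
\varepsilon_{\rm pred}=\widetilde O\big(H^2k^2KAD^2/n\big).
$$

Apply Theorem 5.1, with $\eta=0$, to the other half. The sample bound follows from $4\omega(t)\le\varepsilon/2+4t\sqrt{\mathsf C^{\rm st}_{\varepsilon/8}}$. ∎

### E.3 Proof of Corollary 2

For each unordered pair $\{f,f'\}$, use the aggregation $\Phi(f,f')$ and the two features

$$
\psi=\tfrac12\,(f_\eta+f'_\eta,\ f_\eta-f'_\eta).
$$

Then $\|\psi\|_1\le1$, and the parameters $(1,\pm1)$ represent $f_\eta$ and $f'_\eta$. Every $\langle\psi,\theta_h\rangle$ with $\|\theta_h\|_\infty\le1$ is bounded by one and constant on cells. By Lemma 2, the modulus of these features is at most $\omega_{f,f'}$.

Fit predictors as in Section E.2 and run Algorithm 1, at confidence level $\delta/|\mathcal F|$, to obtain $\widehat J_{f,f'}$ and $\widehat W_{f,f'}$. With probability $1-\delta$, the guarantees hold for all pairs that contain $f^\star$.

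Let $J_f=\mathbb E_{x\sim\rho}f(x,\pi_e)$. Return $J_f$ for any $f$ such that

$$
|J_f-\widehat J_{f,f'}|\le\widehat W_{f,f'}+\eta\qquad\text{for all }f'\in\mathcal F .
$$

The function $f^\star$ passes this test. Any $f$ that passes satisfies $|J_f-J|\le2(\widehat W_{f,f^\star}+\eta)$, by taking $f'=f^\star$. The width bound of Theorem 5.1, with $k=2$, completes the proof. ∎
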